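# Planning without Decoding: Optimal Trade-offs between Pretraining and Decision-Time Simulation in Block MDPs and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Block MDP with $n$ contexts and an unknown decoding function, learning a near-optimal policy takes a number of samples at least linear in $n$. We show that this barrier disappears when the learner has a simulator that it can also call while acting, and we determine the rate at which such calls replace training. After $T$ calls of pretraining, with $n^{2/3}\le T\le n$, about $(n/T)^2$ calls per episode are necessary and sufficient. With balanced emissions the rate is $n/T$, down to $T=\sqrt n$. Planning from scratch costs about $n^{2/3}$ and $\sqrt n$ calls in the two cases. For horizons at least logarithmic in $n$, these bounds match up to factors polynomial in the number of latent states, the number of actions, the horizon and the inverse accuracy. The algorithm needs no function class, oracle, separability or reachability. The same rates hold for low-rank MDPs with unknown features, and every MDP with bounded pushforward coverability can be solved with about $n^{3/4}$ calls.

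## 1 Introduction

An agent with a simulator can use it in advance, to train, or during deployment, to search. Experiments suggest that the two uses can be exchanged at a regular rate (Jones, 2021). Little is known about which structure makes this exchange possible, or what the best rate is.

We study this problem in Block MDPs (BMDPs), where $n$ observed contexts are emitted by $S\ll n$ latent states. Jedra, Lee, Proutière and Yun (2023) asked how much a learner gains from the block structure alone, with no prior knowledge of the decoding function. Under regularity and separability conditions, they showed that clustering the contexts is nearly optimal. They also showed that every learner needs $\Omega(n\log(1/\epsilon))$ samples. A typical context must therefore be visited during training, although the model is meant for very large $n$.

Their lower bound concerns learners that output a policy for all contexts at once. An agent only has to act in the contexts it meets. This leads to two questions. (i) Can an agent that simulates at decision time act near-optimally after seeing a vanishing fraction of the contexts? (ii) If so, how many decision-time calls does a given amount of pretraining save?

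Existing methods do not answer them. Sparse sampling is exponential in the horizon $H$ (Kearns et al., 2002). Tabular and spectral methods are at least linear in $n$. So are methods based on function approximation, because without prior knowledge the function class has log-cardinality of order $n$.

**Contributions.** Let $T$ be the number of simulator calls in pretraining, and $M$ the number made during one episode. The table summarizes our results. It omits factors polynomial in $H$, in the number of actions, in $1/\epsilon$ and in the structural parameter of each row (Section 2.3).

| Model | Optimal $M$ | Range of $T$ | Optimal $M$ when $T=0$ |
|---|---|---|---|
| Flat kernels, e.g. BMDPs with balanced emissions | $n/T$ | $n^{1/2}\le T\le n$ | $n^{1/2}$ |
| All BMDPs, all low-rank MDPs | $(n/T)^2$ | $n^{2/3}\le T\le n$ | $n^{2/3}$ |
| All pushforward-coverable MDPs | $(n/T)^2$ | $n^{3/4}\le T\le n$ | between $n^{2/3}$ and $n^{3/4}$ |

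*1. Lower bound.* We prove all the lower bounds in the table with one family of BMDPs (Theorem 1). They hold for adaptive learners that know the reward and may search to any depth.

*2. Algorithms.*

(a) We show that the one-step expectations of an arbitrary value function can be reproduced by a lookup table with few nonzero entries. This table can be learned with a sublinear number of calls (Theorem 2).

(b) We use this regression method both to explore and to plan, and obtain all the upper bounds in the table (Theorem 3). The resulting agent never estimates a latent state, and it simulates only one step ahead.

## 2 Models and Objectives

### 2.1 Episodic MDPs and Block MDPs

An MDP has a set $\mathcal X$ of $n$ contexts, $A$ actions, a horizon $H$, an initial law $\mu$, kernels $P_h(y|x,a)$ for $h<H$, and rewards $r_h(x,a)\in[0,1]$. The rewards are known, whereas $\mu$ and the kernels are not. For a pair $z=(x,a)$ we write $P_h(z)$ for the law of the next context. For a law $P$ and a function $g$ we write $Pg=\sum_yP(y)g(y)$. The optimal expected total reward is $V^\star$.

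A BMDP has $P_h(y|x,a)=p(f(y)|f(x),a)\,q(y|f(y))$. Here $f:\mathcal X\to[S]$ is the decoding function, $p$ is the latent kernel, and $q(\cdot|s)$ is supported on $f^{-1}(s)$.

### 2.2 Pretraining and decision-time simulation

We use a local simulator (Yin et al., 2022). A *call* does one of two things:

- it draws a context from $\mu$; or
- it takes a context $x$ already observed at stage $h<H$ and an action $a$, and draws from $P_h(x,a)$.

**Definition 1.** A *$(T,M)$-learner* first makes at most $T$ calls. It then plays one real episode from $x_1\sim\mu$, during which it may make at most $M$ further calls. It is *$\epsilon$-optimal* on a class of MDPs if, on each of them, its expected total reward is at least $V^\star-\epsilon$.

The case $M=0$ is ordinary policy learning, and $T=0$ is online planning.

### 2.3 Assumptions

Our only structural assumption is pushforward coverability (Xie and Jiang, 2021; Mhammedi et al., 2024).

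**Assumption 1 (Coverability).** For all $h$, $\sum_y\max_zP_h(y|z)\le C$.

Two further parameters refine the results. Neither is a restriction when it equals $n$.

- *Rank $d$:* for each $h$, the laws $P_h(z)$ span a space of dimension at most $d$.
- *Flatness $\kappa\in[1,n]$:* $P_h(y|z)\le\kappa/n$ for all $h,z,y$.

Assumption 1 clearly holds with $C=\kappa$. It also holds with $C=d$. To see this, pick among the $P_h(z)$ a basis of their span with maximal absolute determinant. By Cramer's rule, every $P_h(z)$ has coefficients in $[-1,1]$ in this basis, so it is dominated by the sum of the basis elements.

Every BMDP has $d\le S$. If its cluster sizes and emissions are $\eta$-regular in the sense of Jedra et al. (2023), then also $\kappa\le\eta^2S$. The learner knows $n$ and the parameters of the class. Our results are expressed through the function
$$R(t)=\frac nt\,\min\Big\{\frac nt,\ \kappa\Big\}.$$

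## 3 Fundamental Lower Bound

**Theorem 1.** *Let $H\ge5$ and $16H\le\kappa\le n$. Consider the class of BMDPs with $n$ contexts, two actions, at most $8H$ latent states and flatness $\kappa$. If a $(T,M)$-learner is $1/8$-optimal on this class, then*
$$M>2^{H-5}\qquad\text{or}\qquad M+1>2^{-30}H^{-7}\,R(T+M+1).$$
*The same holds for the class of MDPs with rank $2$ and flatness $\kappa$.*

The first alternative corresponds to exhaustive search, and it gives $M>n$ once $H\ge\log_2n+5$. For $M=0$ the theorem gives $T+1\ge n/\mathrm{poly}(H)$. The linear barrier therefore survives if the simulator is available only during training.

The proof is in Appendix A. The instance is a combination lock in which each context has its own secret action. Search alone does not reveal this action. The learner must instead notice that simulated successors coincide with contexts it has seen before. We hide these coincidences among more frequent ones that carry no information.

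## 4 Regression with Sparse Tables

### 4.1 Algorithm

Fix a stage. A *source* $z$ is an observed context together with either an action or the instruction to choose the action uniformly. Its successor law $P(z)$ can be sampled with one call. We receive i.i.d. *examples* $(z,Y)$ with labels $Y\in[0,1]$. The goal is to predict $Y$ as well as the best function $z\mapsto P(z)V$, over all $V\in[0,1]^{\mathcal X}$.

The inputs are an integer $t\in[1,n]$ and an accuracy $\xi\in(0,1]$. Set $u=n/t$ and $v=\min\{u,\kappa\}$, so that $R(t)=uv$, and
$$J=\Big\lceil\frac{Cv}{\xi^2}\Big\rceil,\qquad \lambda=\frac{\xi u}{Cv},\qquad m=\Big\lceil\frac{20R(t)}{\xi^4}\Big\rceil,\qquad b=m+\Big\lceil\frac tJ\Big\rceil.$$

**Algorithm 1 (Sparse table regression).**

1. Draw $t$ unlabeled sources and one successor of each. Let $N(y)$ count the successors equal to $y$. Set $\omega(y)=t/(1+N(y))$ and $g_1\equiv0$.
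2. For $i=1,\dots,J$:
   - Draw an example $(z_i,Y_i)$.
   - Let $G_i$ be the average of $g_i$ over a batch of $m$ draws from $P(z_i)$. Set $s_i=\mathrm{sign}(Y_i-G_i)$.
   - Let $\hat P_i$ be the empirical law of a second batch of $b$ draws from $P(z_i)$. Set $g_{i+1}(y)=g_i(y)+\lambda s_i\,\omega(y)\hat P_i(y)$.
3. Let $g=g_i$ for a uniform $i\in[J]$. Output the randomized predictor $F$, where $F(z)$ is the average of $g$ over $m$ fresh draws from $P(z)$, clipped to $[0,1]$.

**Low-rank variant.** Draw $J_0=\lceil c_0^2d/\xi^2\rceil$ examples once, where $c_0$ is the absolute constant in (8) below. Run Algorithm 1 on the uniform distribution over these examples, with $C=d$, $m=\lceil20J_0^3R(t)/\xi^4\rceil$ and $b=m+t$. The two batches of each example are drawn once and reused whenever that example recurs.

### 4.2 Performance guarantee

**Theorem 2.** *For both variants and a fresh example $(z,Y)$,*
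$$\mathbb E|Y-F(z)|\le\min_{V\in[0,1]^{\mathcal X}}\mathbb E|Y-P(z)V|+7\xi .$$
*Algorithm 1 uses $t$ unlabeled sources, $J$ examples and at most $2t+3Jm$ other calls. The low-rank variant uses $J_0$ examples and at most $2J_0(t+m)$ other calls. One evaluation of $F$ costs $m$ calls.*

### 4.3 Sketch of the proof

The table $g$ need not be close to $V$ anywhere. When $t\ll n$ it vanishes on most contexts, and its few entries are large enough to reproduce the expectations $P(z)V$.

Importance sampling would build such a table from the values of $V$ at $t$ contexts. In planning, each of those values costs $R(t)\ge n/t$ calls, so the total would be at least $n$. Algorithm 1 avoids this cost by spreading one label over all the sampled successors of a source.

The proof, in Appendix B, compares $g_i$ with a dense sequence $\bar g_i$ that performs gradient descent. The two differ greatly as vectors, but they make almost the same predictions.

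## 5 Near-Optimal Planning

### 5.1 Algorithms

For $\epsilon\in(0,1]$, set
$$\zeta=\frac{\epsilon}{4AH^3},\qquad \ell=\Big\lceil\frac{4C}\zeta\Big\rceil,\qquad I=\Big\lceil\frac{8A\ell^2}{\zeta^2}\Big\rceil,\qquad\alpha=\frac{\zeta}{8A\ell}.$$
Every regression below is run with $\xi=\alpha/7$.

**Exploration.** We build laws $\nu_h$ that cover the contexts reachable at stage $h$. Let $\rho_h$ be the law of $(x,a)$ with $x\sim\nu_h$ and $a$ uniform. Let $\nu_1=\mu$, and let $\nu_2$ be the law of the successor of a pair drawn from $\rho_1$. Let $P^{(2)}_h(z)$ be the law of $x_{h+2}$ when the pair $z$ is followed by a uniform action.

Visit counts cannot detect novelty, since almost every context may be new. We therefore ask whether the successors of a candidate pair can be recognized from their own successors. For a list $\mathcal Z$ of pairs, a candidate $z$, and a predictor $F$ on stage-$(h+1)$ contexts with mean $\bar F$, define
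$$\mathrm{gain}(F)=P_h(z)\bar F-\sum_{z'\in\mathcal Z}P_h(z')\bar F .$$

**Algorithm 2 (Exploration).** For $h=1,\dots,H-3$, let $\mathcal Z$ initially contain one draw from $\rho_h$, and repeat the following round $I$ times.

1. Draw a candidate $z\sim\rho_h$.
2. Train $F$ by Algorithm 1 on the following examples. Pick uniformly one of $|\mathcal Z|+1$ entries, namely those of $\mathcal Z$ and the candidate, and draw its successor $x$. The source is $x$ with a uniform action. The label is $1$ if the candidate was picked, and $0$ otherwise.
3. Estimate $\mathrm{gain}(F)$ to within $\zeta/8$, with failure probability at most $I^{-2}$. By Hoeffding's inequality, $O(\ell^2\zeta^{-2}\log I)$ fresh examples suffice.
4. Append $z$ to $\mathcal Z$ if the estimate is at least $3\zeta/8$ and $|\mathcal Z|<\ell$.

Let $\mathcal Z_h$ be the list at the start of a uniformly chosen round. Let $\nu_{h+2}$ be the average of $P_h^{(2)}(z')$ over $z'\in\mathcal Z_h$.

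**Algorithm 3 (Fitting and acting).** Set $\hat Q_H=r_H$, and write $\hat V_h(x)=\max_a\hat Q_h(x,a)$.

1. For $h=H-1,\dots,1$, train $F_h$ by Algorithm 1 and set $\hat Q_h=r_h+(H-h)F_h$. The sources are drawn from $\rho_h$. The label of a source is the average of $\hat V_{h+1}/(H-h)$ over $\lceil\alpha^{-2}\rceil$ of its successors.
2. In the real episode, evaluate $\hat Q_h(x_h,a)$ for every $a$ and play a maximizer.

Each evaluation of $\hat Q_h$ uses fresh calls. Only step 2 takes place at decision time.

### 5.2 Performance guarantees

**Theorem 3.** *For every integer $t\in[1,n]$, Algorithms 1–3 form an $\epsilon$-optimal $(T,M)$-learner with the following budgets.*

*(i) Under Assumption 1, with $\Gamma=\mathrm{poly}(C,A,H,1/\epsilon)$,*
$$T\le\Gamma\big(t+\min\{n/t,\kappa\}\,R(t)\big),\qquad M\le\Gamma R(t).$$

*(ii) For rank $d$, using the low-rank variant, with $\Gamma=\mathrm{poly}(d,A,H,1/\epsilon)$,*
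$$T\le\Gamma\big(t+R(t)\big),\qquad M\le\Gamma R(t).$$

The proof is in Appendix C. The factor $\Gamma$ does not depend on $n$. After enlarging it, the same bounds hold for the number of arithmetic and dictionary operations in each phase.

Let $M^\star(T)$ be the least $M\ge1$ for which an $\epsilon$-optimal $(T,M)$-learner exists.

**Corollary 1.** *Let $T\le n$, $\epsilon\le1/8$, $A\ge2$ and $H\ge\log_2n+5$. Suppose that $A$, $H$, $1/\epsilon$ and the parameter defining each class below are at most polylogarithmic in $n$.*

*(i) For BMDPs with $S\ge8H$ latent states, and for MDPs of rank $d\ge2$,*
$$M^\star(T)=\tilde\Theta\big(\min\{n^{2/3},(n/T)^2\}\big).$$

*(ii) For MDPs of flatness $\kappa\ge16H$,*
$$M^\star(T)=\tilde\Theta\big(\min\{\sqrt n,\ n/T\}\big).$$

*(iii) For MDPs of coverability $C\ge2$, $M^\star(0)=\tilde O(n^{3/4})$. Moreover, $M^\star(T)=\tilde\Theta((n/T)^2)$ once $T\ge n^{3/4}\,\mathrm{polylog}(n)$.*

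*Proof.* Let $\theta=2/3,\ 1/2,\ 3/4$ in the three cases. For $t\ge n^\theta$, the pretraining cost in Theorem 3 is $\tilde O(t)$. If $T$ exceeds $n^\theta$ by a large enough polylogarithmic factor, take $t=\tilde\Theta(T)$. Otherwise take $t=\lceil n^\theta\rceil$ and postpone the pretraining to decision time. For the lower bounds, apply Theorem 1 separately when $M\le T$ and when $M>T$. ∎

**Remark 1.** Part (ii) requires no latent structure, yet its lower bound is attained by BMDPs. For flat kernels, the block structure therefore does not improve the dependence on $n$.

**Remark 2.** The reward enters only through the labels of Algorithm 3, and all sources and training batches can be drawn beforehand. In cases (i) and (ii), the labels cost $\tilde O(R(t))$ calls. These two rates thus also hold for any fixed reward that is revealed after pretraining.

## 6 Related Work

**Block MDPs without function approximation.** Jedra et al. (2023) extended clustering in block Markov chains (Sanders et al., 2020) to BMDPs. Van Vuren et al. (2025) obtained regret $\tilde O(\sqrt T+n)$ over $T$ steps under similar conditions, with a matching lower bound. Stojanovic et al. (2023) treated well-conditioned low-rank kernels with $\tilde O(nA/\epsilon^2)$ samples. None of these methods simulates at decision time, and all are at least linear in $n$.

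**Planning with a simulator.** Without structure, a binary tree with one hidden rewarding leaf forces $T+M=\Omega(n)$, as in Kearns et al. (2002). Rust (1997) and Lev-Yehudi and Indelman (2026) share sampled states across the search, using weights computed from transition densities. We only have samples.

With a local simulator, Yin et al. (2022) assume known features, Mhammedi et al. (2024) a value class, and Krishnamurthy et al. (2025) a policy class and a reset distribution. Rohatgi and Foster (2025) showed that a regression oracle and resets suffice to explore BMDPs. Algorithm 2 is a reduction in the same spirit, and Algorithm 3 is fitted value iteration. Pla et al. (2026) introduced PAC bounds with separate training and query budgets, for MDPs with exogenous contexts. We know of no earlier planner for BMDPs that uses only samples, is polynomial in $H$, and is sublinear in $n$.

**Distribution testing.** The function $R$ has a counterpart in likelihood-free testing, where one decides which of two sampled laws produced a third sample. Huang and Meyn (2012) found the trade-off for flat laws, and Gerber and Polyanskiy (2024) found it for all discrete laws. Our upper bound must handle $nA$ possibly distinct laws, explore, and propagate values over $H$ stages. Our lower bound must handle a learner that can experiment on every sample it receives.

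**Techniques.** Hiding light elements behind heavy ones is due to Batu et al. (2013). The weights $\omega$ follow the flattening method of Diakonikolas and Kane (2016). Comparing a randomized iterate with a dense one follows Dai et al. (2014). Lemma 2 uses the comparison method of Dobrushin (1970).

## 7 Conclusion and Future Work

A learner with a simulator can control a BMDP after seeing a vanishing fraction of its contexts, and we have determined the optimal exchange between its two budgets. Three questions remain open.

- For general coverable MDPs with $T<n^{3/4}$, our bounds do not match.
- Theorem 1 concerns local simulators. We have not proved it for simulators that accept unobserved contexts.
- The polynomial $\Gamma$ has high degree, and we have not tried to optimize it.

## References

- Batu, Fortnow, Rubinfeld, Smith, White (2013). Testing closeness of discrete distributions. *J. ACM*.
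- Dai, Xie, He, Liang, Raj, Balcan, Song (2014). Scalable kernel methods via doubly stochastic gradients. *NeurIPS*.
- Diakonikolas, Kane (2016). A new approach for testing properties of discrete distributions. *FOCS*.
- Dobrushin (1970). Prescribing a system of random variables by conditional distributions. *Theory Probab. Appl.*
- Gerber, Polyanskiy (2024). Likelihood-free hypothesis testing. *IEEE Trans. Inf. Theory*; arXiv:2211.01126.
- Huang, Meyn (2012). Classification with high-dimensional sparse samples. *ISIT*.
- Jedra, Lee, Proutière, Yun (2023). Nearly optimal latent state decoding in Block MDPs. *AISTATS*; arXiv:2208.08480.
- Jones (2021). Scaling scaling laws with board games. arXiv:2104.03113.
- Kearns, Mansour, Ng (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*.
- Krishnamurthy, Li, Sekhari (2025). The role of environment access in agnostic reinforcement learning. arXiv:2504.05405.
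- Lev-Yehudi, Indelman (2026). Graph sparse sampling: breaking the curse of the horizon in continuous MDP planning. arXiv:2607.05359.
- Mhammedi, Foster, Rakhlin (2024). The power of resets in online reinforcement learning. arXiv:2404.15417.
- Pla, Richard, Abeille, Perchet (2026). Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170.
- Rohatgi, Foster (2025). Necessary and sufficient oracles: toward a computational taxonomy for reinforcement learning. *COLT*.
- Rust (1997). Using randomization to break the curse of dimensionality. *Econometrica*.
- Sanders, Proutière, Yun (2020). Clustering in block Markov chains. *Ann. Statist.*
- Stojanovic, Jedra, Proutière (2023). Spectral entry-wise matrix estimation for low-rank reinforcement learning. arXiv:2310.06793.
- van der Vaart, Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
- van Vuren, Sloothaak, Wolf, Sanders (2025). Asymptotically optimal reinforcement learning in Block Markov decision processes. arXiv:2510.13748.
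- Xie, Jiang (2021). Batch value-function approximation with only realizability. *ICML*.
- Yin, Hao, Abbasi-Yadkori, Lazić, Szepesvári (2022). Efficient local planning with linear function approximation. *ALT*; arXiv:2108.05533.

## A Proof of Theorem 1 – Fundamental Lower Bound

Let $N=T+M+1$. Suppose that $M\le2^{H-5}$ and $M+1\le2^{-30}H^{-7}R(N)$. Set
$$L=\Big\lfloor\frac n{8H}\Big\rfloor\ge\frac n{16H},\qquad K=\max\Big\{4N,\Big\lceil\frac n\kappa\Big\rceil\Big\},\qquad\gamma=\frac1{2H},\qquad w_0=\frac\gamma{2-\gamma}\ge\frac1{4H}.$$
The second supposition implies $n/N\ge64H$. Together with $\kappa\ge16H$, this gives $K\le L$. Since $R(N)\le4n^2/(NK)$, it also gives
$$(M+1)NK\le2^{-10}w_0^5L^2.\tag{1}$$

### A.1 The instances

Fix disjoint layers $\mathcal X_1,\dots,\mathcal X_{H-1}$ of size $4(L+K)$, and two further sets Win and Lose of size $L$. These use at most $8HL\le n$ contexts.

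A *type* is a pair $(\theta,k)\in\{0,1\}^2$. We call $k$ the *key*, and we say the type is *live* if $\theta=1$ and *dead* otherwise. Split each layer uniformly at random into eight blocks: for each type, a *light* block of size $L$ and a *heavy* block of size $K$.

For $h<H$, define a law $\mu_{h,\theta}$ on $\mathcal X_h$ as follows.

- With probability $\gamma$, choose a uniform type and a uniform context in its heavy block.
- Otherwise, choose a uniform key $k$ and a uniform context in the light block of type $(\theta,k)$.

Let $\mu_{H,1}$ and $\mu_{H,0}$ be uniform on Win and Lose, respectively. The initial law is $\mu_{1,1}$. From a context of type $(\theta,k)$ in $\mathcal X_h$, action $a$ leads to $\mu_{h+1,\theta'}$, where $\theta'=\theta\,\mathbb 1\{a=k\}$. All other contexts lead to $\mu_{H,0}$. The only nonzero reward is $r_H=1$ on Win.

This is a BMDP with at most $8H$ latent states. Its transition probabilities are at most $1/K\le\kappa/n$. To obtain rank $2$, redefine $P_h(x,a)=\mu_{h+1,0}$ for $x\notin\mathcal X_h$. Such pairs are never reached or queried.

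Let $D_h=(\mu_{h,1}-\mu_{h,0})V_h^\star$. Then $D_H=1$ and $D_h=(1-\gamma)D_{h+1}$, so $D_2\ge1/2$. Let $E$ be the event that $x_1$ is live and the first real action differs from its key. The expected loss equals $\sum_h\mathbb E[V_h^\star(x_h)-Q_h^\star(x_h,a_h)]$, which is at least $D_2\,\mathbb P(E)$. It thus suffices to show that $\mathbb P(E)>1/4$ on average over the random split.

### A.2 Two experiments

We may assume that exactly $N$ draws precede the first real action: $T$ calls, then $x_1$, then $M$ calls.

Because the split is uniform, each newly seen context of a layer has a uniform unused name, independently of everything else. The learner could generate these names itself, as well as the names within Win and Lose. We may therefore assume that it only sees the *view*. For each draw, the view reports "new", "equal to this earlier draw", "Win" or "Lose". We fix the learner's random seed, so that its choices are functions of the view. The *record* is the view together with the types of all drawn contexts. The event $E$ is determined by the record.

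Let $\mathbb P$ be the law of the record. Let $\mathbb P'$ be its law in an *ideal* experiment. There, pretraining is unchanged, but from $x_1$ onwards every light draw returns a new context of the drawn type. The next two lemmas give $\mathbb P(E)>3/8-1/8=1/4$, which proves the theorem.

**Lemma 1.** $\mathbb P'(E)>3/8$.

*Proof.* Condition on $x_1$ being a light draw, so that it is new and live. Form a tree rooted at $x_1$, in which every light outcome of a call at a node becomes a child of that node. No node is ever returned twice. Take the keys of the nodes from a separate i.i.d. sequence, in order of creation.

Consider a second run with the same randomness, in which $x_1$ is declared dead. All nodes are then dead, so their keys affect nothing. The view, the tree and the first action of the second run are therefore independent of these keys. In particular, its first action differs from the key of $x_1$ with probability $1/2$.

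Heavy outcomes do not depend on the type of the queried context. Hence contexts outside the tree have the same types in both runs. The two views then agree until a call at a node in layer $H-1$ returns Win in the first run. For this to happen, the $H-1$ actions from the root up to and including that call must all equal the corresponding keys. Each call of the second run has this property with probability at most $2^{1-H}$. Therefore
$$\mathbb P'(E)\ge(1-\gamma)\big(\tfrac12-M2^{1-H}\big)\ge\tfrac9{10}\cdot\tfrac7{16}>\tfrac38.\qquad∎$$

**Lemma 2.** $d_{TV}(\mathbb P,\mathbb P')\le1/8$.

*Proof.* A real light draw returns an old context with probability at most $N/L$. Coupling the experiments gives $d_{TV}\le(M+1)N/L$. By (1), this settles the case $K>w_0L$. From now on, assume $K\le w_0L$.

*Step 1: posteriors.* A draw from $\mu_{h,\theta}$ can be generated by first choosing its type, and then choosing the heavy block with some probability $w$. Here $w=w_0$ if the first coordinate of the type is $\theta$, and $w=1$ otherwise. The value of $w$ is determined by the record.

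Consider one of the last $M+1$ draws, and fix a past record that is possible under $\mathbb P'$. Given this record, the type of the draw has the same law in both experiments, and Win or Lose outcomes are determined. So fix the layer and the type of the draw. Let $\mathcal Y$ be the set of contexts of this layer and type seen so far. For $y\in\mathcal Y$, let $b_y=1$ if $y$ is heavy and $b_y=0$ otherwise.

The joint probability of the record and of all these bits factorizes over layers and types. Under $\mathbb P$, the posterior of $b\in\{0,1\}^{\mathcal Y}$ is thus proportional to
$$\prod_{0\le i<|b|}\Big(1-\frac iK\Big)\prod_{0\le i<|\mathcal Y|-|b|}\Big(1-\frac iL\Big)\prod_{y\in\mathcal Y}W_y(b_y),$$
where $|b|=\sum_yb_y$ and
$$W_y(1)=K\prod_j\frac{w_j}K,\qquad W_y(0)=L\prod_j\frac{1-w_j}L.$$
The last two products run over the $c_y\ge1$ draws $j$ that returned $y$.

Under $\mathbb P'$ there are two changes. The product involving $1-i/L$ counts only the light contexts first seen in pretraining. Also, $W_y(0)$ becomes $0$ if a draw after pretraining returned $y$ when it was already old.

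*Step 2: conditional laws of one bit.* Fix the bits other than $b_y$. Suppose $i_1$ of them equal $1$ and $i_0$ equal $0$. Under $\mathbb P$, the odds of $b_y=0$ against $b_y=1$ are
$$o_y=\frac{W_y(0)}{W_y(1)}\cdot\frac{1-i_0/L}{1-i_1/K}\le\frac4{3w_0}\Big(\frac K{w_0L}\Big)^{c_y-1},$$
where we used $K\ge4N$. Let $\psi_y(b)=1/(1+o_y)$, and let $\psi'_y(b)$ be its analogue under $\mathbb P'$. A probability is a $\frac14$-Lipschitz function of its log-odds. We obtain three facts.

(a) We have $\psi_y(b)\ge w_0/2$, since $o_y\le4/(3w_0)$.

(b) Flipping another bit changes $\psi_y$ by at most $1/K$. Indeed, either $o_y\equiv0$, or $\log o_y$ changes by at most $2/(K-N)$.

(c) We have $|\psi_y(b)-\psi'_y(b)|\le\beta:=4K/(3w_0^2L)$. If $y$ was repeated after pretraining, then $c_y\ge2$ and $\psi_y'=1$, so the difference is at most $o_y\le\beta$. Otherwise the two odds differ by a factor of at most $1/(1-N/L)$, and the difference is at most $N/L\le\beta$.

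*Step 3: marginals.* Let $\pi_y$ and $\pi'_y$ be the posterior probabilities of $b_y=1$ in the two experiments. Run the Gibbs samplers of the two posteriors together. At each step, update the same uniformly chosen bit with an optimal coupling. Start from independent samples of the posteriors, and take a Cesàro limit of the joint laws. The limit is a stationary coupling of the two posteriors.

Let $e_y$ be the probability that bit $y$ disagrees under this coupling. By stationarity, (b) and (c),
$$e_y\le\beta+\frac1K\sum_{y'\ne y}e_{y'}\le\beta+\frac14\max_{y'}e_{y'}.$$
Hence $|\pi_y-\pi'_y|\le4\beta/3\le2K/(w_0^2L)$.

*Step 4: the next draw.* In the two experiments, the draw returns $y\in\mathcal Y$ with probabilities
$$p_y=\frac{w\pi_y}K+\frac{(1-w)(1-\pi_y)}L,\qquad p'_y=\frac{w\pi'_y}K.$$
By Step 3 and $w\ge w_0$, we have $|p_y-p_y'|\le3w/(w_0^2L)$. By (a), $p_y\ge ww_0/(2K)$. The outcome "new" has $\mathbb P$-probability at least $1-N/K\ge3/4$. The $\chi^2$ divergence of the ideal outcome from the real one is therefore at most
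$$\frac{18NK}{w_0^5L^2}+\frac43\Big(\frac{3N}{w_0^2L}\Big)^2\le\frac{21NK}{w_0^5L^2}.$$
The $\chi^2$ divergence bounds the KL divergence. The chain rule over the last $M+1$ draws and (1) then give $\mathrm{KL}(\mathbb P'\|\mathbb P)\le21/1024<1/32$. Pinsker's inequality completes the proof. ∎

## B Proof of Theorem 2 – Regression with Sparse Tables

Write $P_i=P(z_i)$, $R=R(t)$ and $\sigma=v/u=\min\{1,\kappa t/n\}$. Then
$$\lambda=\frac\xi{\sigma C},\qquad \frac u\xi\le\lambda J\le\frac{2u}\xi,\qquad\sigma u^2=R.$$
Let $\nu=\mathbb EP(z)$ be the mean successor law, and let $p^*(y)=\max_zP(y|z)$. We have $\mathbb EP_i(y)^2\le\nu(y)p^*(y)$ and $\sum_yp^*(y)\le C$.

### B.1 The weights and the descent inequality

Deterministically, $\sum_y1/\omega(y)=1+n/t\le2u$. For $X\sim\mathrm{Bin}(t,p)$,
$$\mathbb E\frac1{1+X}\le\frac1{tp},\qquad\mathbb E\frac1{(1+X)^2}\le\mathbb E\frac2{(1+X)(2+X)}\le\frac2{(tp)^2}.$$
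Also $\omega\le t$ and $t\nu\le\kappa t/n$. At every $y$ with $\nu(y)>0$, it follows that
$$\mathbb E\omega\le\frac\sigma\nu,\qquad\mathbb E\omega^2\le\min\Big\{\frac{2\sigma^2}{\nu^2},\frac{t\sigma}\nu\Big\}.\tag{2}$$
All tables vanish where $\nu=0$.

Define $\bar g_1=0$ and $\bar g_{i+1}=\bar g_i+\lambda s_i\omega P_i$. Use the norm $\|g\|^2=\sum_yg(y)^2/\omega(y)$. For $V\in[0,1]^{\mathcal X}$ we have $\|V\|^2\le2u$, and
$$\|\bar g_{i+1}-V\|^2=\|\bar g_i-V\|^2-2\lambda s_iP_i(V-\bar g_i)+\lambda^2\sum_y\omega(y)P_i(y)^2.$$
By (2), the last sum has expectation at most $\sigma C$. Summing over $i$ gives
$$\frac1J\sum_i\mathbb E\big[s_iP_i(V-\bar g_i)\big]\le\frac u{\lambda J}+\frac{\lambda\sigma C}2\le\frac{3\xi}2.$$
The choice of $s_i$ ensures $|Y_i-G_i|-|Y_i-P_iV|\le s_i(P_iV-G_i)$. Therefore
$$\frac1J\sum_i\mathbb E|Y_i-G_i|\le\mathbb E|Y-P(z)V|+\frac{3\xi}2+\frac1J\sum_i\Big(\mathbb E|G_i-P_ig_i|+\mathbb E|P_i(g_i-\bar g_i)|\Big).\tag{3}$$
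It remains to bound the two noise terms.

### B.2 The general case

**Evaluation noise.** We have $|g_i|\le\lambda\omega\sum_{j\le J}\hat P_j$. The $\hat P_j$ are i.i.d. and independent of $\omega$. At every $y$,
$$\mathbb E\Big(\sum_j\hat P_j\Big)^2\le J^2\nu^2+J\nu p^*+\frac{J\nu}b.$$
The source $z_i$ is independent of $g_i$. Using (2), $J\ge C$ and $b\ge t/J$, we get
$$\mathbb E(G_i-P_ig_i)^2\le\frac{\mathbb E\,\nu(g_i^2)}m\le\frac{\lambda^2}m\Big(2\sigma^2J^2+2\sigma^2JC+\frac{Jt\sigma}b\Big)\le\frac{5\sigma(\lambda J)^2}m\le\frac{20R}{\xi^2m}\le\xi^2.\tag{4}$$

**Table noise.** Given $\omega$ and $z_i$, the quantity
$$P_i(g_i-\bar g_i)=\lambda\sum_{j<i}s_j\sum_yP_i(y)\,\omega(y)\,\big(\hat P_j(y)-P_j(y)\big)$$
is a sum of martingale differences, because $\hat P_j$ is drawn after $s_j$. The $j$-th term has conditional variance at most $\lambda^2b^{-1}\sum_yP_j\omega^2P_i^2$. Taking expectations and using (2),
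$$\mathbb E\big(P_i(g_i-\bar g_i)\big)^2\le\frac{2\lambda^2J\sigma^2C}b\le\frac{4v}b\le\xi^2.\tag{5}$$

Given $g_i$, the pair $(Y_i,G_i)$ is distributed as a fresh label and its unclipped prediction. Clipping can only reduce the error. Thus (3)–(5) prove the claim, with $7\xi/2$ in place of $7\xi$.

### B.3 The low-rank variant

Condition on the $J_0$ examples, and denote their successor laws by $P^1,\dots,P^{J_0}$. Section B.1 applies to their uniform distribution. Now $\nu$ is the average of the $P^k$, so $P^k\le J_0\nu$.

Let $\hat P^k$ be the empirical law of the second batch of example $k$. Every iterate has the form
$$g^c=\sum_kc_k\,\omega\hat P^k,\qquad\bar g^c=\sum_kc_k\,\omega P^k,\qquad\|c\|_1\le2u/\xi.$$
We bound the noise uniformly over such $c$, which allows the batches to be reused.

By (2) and $b\ge t$, at every $y$,
$$\mathbb E(\omega\hat P^k)^2\le\mathbb E\omega^2\cdot\big((P^k)^2+P^k/b\big)\le3\sigma J_0^2.$$
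Take any source $z$. Let $G^c$ be the average of $g^c$ over $m$ draws from $P(z)$ that are independent of $\omega$ and of the $\hat P^k$. Bounding a maximum over $k$ by a sum gives
$$\mathbb E\sup_c\big(G^c-P(z)g^c\big)^2\le\Big(\frac{2u}\xi\Big)^2\frac{3\sigma J_0^3}m\le\xi^2.\tag{6}$$
Similarly, $\mathbb E\omega^2\cdot(P^l)^2\le2\sigma^2J_0^2$ at every $y$. So for each example $l$,
$$\mathbb E\sup_c\big(P^l(g^c-\bar g^c)\big)^2\le\Big(\frac{2u}\xi\Big)^2\frac{2\sigma^2J_0^3}b\le\xi^2.\tag{7}$$

The example used in iteration $i$ is chosen independently of $\omega$, of the batches and of $g_i$. Hence (6) and (7) bound each noise term in (3) by $\xi$. Applying (6) once more replaces $G_i$ by $P_ig_i$. In expectation, the empirical risk of $z\mapsto P(z)g$ therefore exceeds that of $z\mapsto P(z)V$ by at most $9\xi/2$. This remains true after clipping.

We now use a standard uniform convergence bound. There is an absolute constant $c_0$ such that, for every linear space $\mathcal F$ of functions of dimension at most $d$,
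$$\mathbb E\sup_{\phi\in\mathcal F}\Big|\,\mathbb E|Y-\mathrm{clip}\,\phi(z)|-\frac1{J_0}\sum_k|Y_k-\mathrm{clip}\,\phi(z_k)|\,\Big|\le c_0\sqrt{d/J_0}.\tag{8}$$
This holds because the clipped functions form a VC-subgraph class of index $O(d)$ and the loss is 1-Lipschitz (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorems 2.6.7 and 2.14.1).

The functions $z\mapsto P(z)g$ with $g\in\mathbb R^{\mathcal X}$ form such a space. Passing from the empirical risk to the true risk thus costs at most $\xi$. By (6) for a fresh source, passing from $\mathrm{clip}\,P(z)g$ to $F(z)$ costs another $\xi$. The total excess risk is at most $13\xi/2$.

The call counts of both variants follow directly from their descriptions. ∎

## C Proof of Theorem 3 – Near-Optimal Planning

### C.1 Exploration

For a pair $z$ and a list $\mathcal Z$ at stage $h$, define the uncovered mass
$$U(z,\mathcal Z)=\sum_y\Big(P_h^{(2)}(y|z)-\sum_{z'\in\mathcal Z}P_h^{(2)}(y|z')\Big)_+ .$$
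Let $\beta_h=\rho_h\{z:U(z,\mathcal Z_h)>\zeta\}$.

**Lemma 3.** $\mathbb E\beta_h\le\zeta/(A\ell)$.

*Proof.* Call a round *successful* if $\mathrm{gain}(F)\ge\zeta/2$.

We first show that an uncovered candidate often gives a successful round. In the regression problem of a round, any $[0,1]$-valued predictor has risk $(1-\mathrm{gain})/(|\mathcal Z|+1)$. Let $V$ be the indicator of the contexts $y$ that contribute to $U(z,\mathcal Z)$. The corresponding comparator has gain exactly $U(z,\mathcal Z)$. Given $z$ and $\mathcal Z$, Theorem 2 yields
$$\mathbb E\,\mathrm{gain}(F)\ge U(z,\mathcal Z)-(\ell+1)\alpha\ge U(z,\mathcal Z)-\zeta/4.$$
The gain is at most $1$. So if $U(z,\mathcal Z)>\zeta$, the round is successful with probability at least $\zeta/4$.

We next show that there are few successful rounds. Consider the potential $\Psi=\sum_y\max_{z'\in\mathcal Z}P_h(y|z')$, which lies in $[1,C]$. Since $0\le\bar F\le1$,
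$$\mathrm{gain}(F)\le\sum_y\Big(P_h(y|z)-\max_{z'\in\mathcal Z}P_h(y|z')\Big)_+ .$$
The right side is the increase of $\Psi$ when $z$ is appended.

With probability at least $1-1/I$, all the estimates in step 3 are accurate. On this event, every candidate that passes the threshold raises $\Psi$ by at least $\zeta/4$. Since $1+4(C-1)/\zeta\le\ell$, the size limit never rejects such a candidate. Every successful round passes the threshold, so there are at most $\ell$ of them. The expected number of successful rounds is therefore at most $\ell+1$.

The list $\mathcal Z_h$ comes from a uniformly chosen round. Combining the two bounds gives $I\cdot\frac\zeta4\,\mathbb E\beta_h\le\ell+1$, and the lemma follows from the choice of $I$. ∎

**Lemma 4.** *There are random variables $e_h$ with $\mathbb Ee_h\le hA\zeta$ such that, simultaneously for all policies $\pi$, all $h<H$ and all $\phi:\mathcal X\to[0,1]$,*
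$$\mathbb E_\pi\phi(x_h)\le A\ell\,\nu_h\phi+e_h.$$

*Proof.* For $h=1,2$ take $e_h=0$. Suppose the claim holds at stage $h$. Apply it to the indicator of the contexts $x$ for which $U((x,a),\mathcal Z_h)>\zeta$ for some $a$. It shows that the pair $z_h=(x_h,a_h)$ has $U(z_h,\mathcal Z_h)>\zeta$ with probability at most $A^2\ell\beta_h+e_h$.

For any other value of $z_h$,
$$\mathbb E_\pi[\phi(x_{h+2})\mid z_h]\le A\,P_h^{(2)}(z_h)\phi\le A\ell\,\nu_{h+2}\phi+A\zeta.$$
We may thus take $e_{h+2}=e_h+A\zeta+A^2\ell\beta_h$. Lemma 3 gives $\mathbb Ee_{h+2}\le\mathbb Ee_h+2A\zeta$. ∎

### C.2 Value of the learned policy

Given the trained tables, the learner follows a randomized Markov policy $\hat\pi$. Let $\mathbb E_0$ denote expectation over the fresh calls used in evaluations. Define
$$\bar V_h(x)=\mathbb E_0\hat V_h(x),\qquad Q_h=r_h+P_h\bar V_{h+1},\qquad\phi_h(x)=\frac1H\,\mathbb E_0\max_a\big|\hat Q_h(x,a)-Q_h(x,a)\big|,$$
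with $Q_H=r_H$. Then $\phi_h\in[0,1]$ and $\phi_H=0$.

Fix $h<H$, and condition on the exploration and on the tables of later stages. Let $V=\bar V_{h+1}/(H-h)\in[0,1]^{\mathcal X}$. Given $z$, a label is the average of at least $\alpha^{-2}$ independent variables in $[0,1]$ with mean $P_h(z)V$. Hence $\mathbb E|Y-P_h(z)V|\le\alpha$. By Theorem 2 and the triangle inequality, $\mathbb E|F_h(z)-P_h(z)V|\le3\alpha$ for $z\sim\rho_h$. Bounding the maximum over actions by a sum gives
$$\mathbb E\,\nu_h\phi_h\le3A\alpha.\tag{9}$$

For every $x$ and $a$, the definitions give
$$Q_h(x,a)-H\phi_h(x)\le\bar V_h(x)\le\sum_{a'}\hat\pi_h(a'|x)\,Q_h(x,a')+H\phi_h(x).$$
Telescope the left inequality along an optimal policy $\pi^\star$, and the right one along $\hat\pi$. This yields
$$V^\star-V^{\hat\pi}\le H\sum_{h<H}\big(\mathbb E_{\pi^\star}\phi_h(x_h)+\mathbb E_{\hat\pi}\phi_h(x_h)\big).$$
By Lemma 4 and (9),
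$$\mathbb E\big[V^\star-V^{\hat\pi}\big]\le2H^2\big(3A^2\ell\alpha+HA\zeta\big)\le4AH^3\zeta=\epsilon.$$

### C.3 Number of calls

The real episode uses at most $HAm\le\Gamma R(t)$ calls.

Pretraining runs at most $H(I+1)$ regressions. Drawing a source or a candidate costs at most two calls. A label in Algorithm 3 costs at most $\lceil\alpha^{-2}\rceil(1+Am)$ calls. Each estimate in Algorithm 2 costs $O(m\ell^2\zeta^{-2}\log I)$ calls.

In case (i), $J=O(C\xi^{-2}\min\{n/t,\kappa\})$ and $m=O(\xi^{-4}R(t))$. In case (ii), $J_0$ and $m/R(t)$ are polynomial in $d/\xi$. Substituting these values into the call counts of Theorem 2 gives the stated bounds on $T$. ∎
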